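\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\Eb}{\overline{E}_1}
\newcommand{\Et}{\widetilde{E}_1}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{A Short Proof of Asymptotic Optimality for Universal Change Detection under Markov Setup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality theorem of Gulaguli, Singh and Bansal for a CUSUM test built from a universal code and an empirical estimate of the pre-change Markov source. The proof includes Lorden's lower bound, needs no mixing or quick convergence conditions, and reaches the optimal constant itself. It also identifies and corrects a boundary case of the statement, which arises only for sources with forbidden transitions.
\end{abstract}

\section{Introduction}
A monitor on a production line or a network has to report a change in its data quickly while raising few false alarms. Page \cite{page1954} designed the Cumulative Sum (CUSUM) test for this task. For memoryless sources, Lorden \cite{lorden1971} showed that its worst-case delay is asymptotically the least possible, and Moustakides \cite{moustakides1986} that it is exactly so. Bansal and Papantoni-Kazakos \cite{bansal1986} and Lai \cite{lai1998} carried Lorden's theory over to dependent data.

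Page's test is built from both distributions. Jacob and Bansal \cite{jacobbansal2008} replaced the post-change likelihood by a universal code, and Malik and Bansal \cite{malikbansal2022} also replaced the pre-change likelihood by an empirical estimate. Gulaguli, Singh and Bansal \cite{gsb2025} studied the resulting test for Markov sources. Their main result, Theorem 6, places its delay at $1+\vartheta$ times the optimum, with $\vartheta>0$ arbitrarily small. Their proof passes through an auxiliary one-sided test, whose mean length is obtained from 1-quick convergence as in \cite{jacobbansal2008}. It then invokes two theorems of \cite{bansal1986} under Berk's mixing conditions, one to return to the CUSUM test and one for the optimal delay.

In this paper, we prove the theorem without these ingredients. Apart from elementary facts on finite Markov chains, we use only the inequalities of Kraft, Markov and Azuma. False alarms are handled by a union bound, and both delay bounds by summing a geometric series. We also let the drift penalty of the test tend to zero. The lower bound valid for all tests then matches the upper bound for this test, so the exact asymptotics of a stopping time never have to be computed separately. This choice admits $\vartheta=0$, does not depend on the sources, and allows the training length to grow at any rate.

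Several of the ideas are borrowed. The use of Kraft's inequality and the comparison of the estimate with the true source follow \cite{jacobbansal2008,malikbansal2022,gsb2025}. Bounding the delay from above by blocks, and from below by a change of measure, follows Lai \cite{lai1998}; see \cite{ram2026} for a recent version of the latter argument. We change measure on a block of fixed length, which avoids the stopped likelihood ratio and the maximal law of large numbers used in \cite{ram2026}. Ramdas \cite[end of Sec.~2]{ramdas2026} uses this device to bound the run length for memoryless data, without the sharp constant. Our Lemma 4 is a sharp Markov form of it.

One case of the statement in \cite{gsb2025} needs a correction. For some pre-change sources with forbidden transitions, it fails if the change may occur at the very first monitored sample. We prove this, and show that starting the test one symbol earlier restores the result.

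Section II fixes the model and recalls the theorem. Section III specifies the test and analyses it before and after the change. Section IV gives the lower bound, the main theorem and the boundary case, and Section V concludes.

\section{Preliminaries}
The alphabet $\mathcal X$ is finite, $|w|$ is the length of a word $w$, and $X_i^j=X_i\cdots X_j$. Logarithms are binary. The sources $\mu_0$ and $\mu_1$ are stationary, ergodic and first-order Markov. We assume $\mu_1\ll\mu_0$, meaning that $\mu_0(w)=0$ implies $\mu_1(w)=0$. Symbols of $\mu_0$-probability zero are discarded, so $\mu_0$ is irreducible. As in \cite{gsb2025}, the divergence rate
\[
D=\sum_{b,a}\mu_1(ba)\log\frac{\mu_1(a\mid b)}{\mu_0(a\mid b)}
\]
is assumed positive. The ergodic theorem for pair frequencies gives
\[
\frac1\ell\log\frac{\mu_1(X_1^\ell)}{\mu_0(X_1^\ell)}\to D\quad\mu_1\text{-a.s.}\tag{1}
\]
The code length function $L$ is required to satisfy
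\[
\sum_{|w|=\ell}2^{-L(w)}\le1\quad\text{for every }\ell,\tag{2}
\]
\[
\frac{L(X_1^\ell)+\log\mu_1(X_1^\ell)}{\ell}\to0\quad\text{in $\mu_1$-probability.}\tag{3}
\]
Every code admitted in \cite{gsb2025} has these properties.

Let $p$ be the least nonzero number among the $\mu_0(b)$, $\mu_1(b)$ and $\mu_0(a\mid b)$. If an event $A$ is determined by $X_k,X_{k+1},\dots$, then for $i=0,1$,
\[
\mu_i(A\mid X_1^k)=\mu_i(A\mid X_k)\le\mu_i(A)/p.\tag{4}
\]

\textbf{Repeated Trials:} Suppose trials are run until the first success. Given all earlier trials, let each have mean duration at most $t$ and success probability at least $q$. Trial $j+1$ is then run with probability at most $(1-q)^j$, so the mean total duration is at most
\[
\sum_{j\ge0}(1-q)^j\,t=t/q.\tag{5}
\]

\textbf{Lorden's Criterion \cite{lorden1971}:} The stream begins with a training sequence $x_1^{n_0}$ from $\mu_0$. The monitored samples are $X_i=x_{n_0+i}$, $i\ge1$. Under a change at $m$, the stream follows $\mu_0$ before $X_m$, while $X_m,X_{m+1},\dots$ has law $\mu_1$ and is independent of the past. We write $E_m$ for the expectation in this case and $E_0$ when there is no change. For a stopping time $S$, put
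\[
d_m(S)=\max E_m\big[(S-m+1)^+\mid X_1^{m-1}\big],
\]
the maximum being over histories of positive probability, and
\[
\Eb(S)=\sup_{m\ge1}d_m(S),\qquad \Et(S)=\sup_{m\ge2}d_m(S).
\]
Thus $\Eb$ is Lorden's worst-case delay, and $\Et$ omits only a change at the first sample. Let $S_\gamma$ be the class of stopping times of $X_1,X_2,\dots$ with $E_0(S)\ge(1+\gamma)/2$. Its members may depend on both sources.

Since $X_m$ is independent of $X_{m-1}$, the change may produce a pair that $\mu_0$ forbids. The largest probability that it does not is
\[
\rho=\max_b\ \sum_{a:\,\mu_0(a\mid b)>0}\mu_1(a).\tag{6}
\]
We have $\rho>0$ because $\mu_1\ll\mu_0$. We have $\rho=1$ whenever some symbol can be followed by every symbol, in particular when $\mu_0$ is memoryless or has positive transitions.

\subsection{Previous Work}
Each of the following tests assigns a score $Z(w)$ to every word and stops at
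\[
M=\inf\Big\{n:\max_{1\le k\le n}Z(X_k^n)\ge\log\eta\Big\}.\tag{7}
\]

\textbf{Page's Test (Test 1) \cite{page1954}:}
\[
Z(w)=\log\mu_1(w)-\log\mu_0(w).
\]

\textbf{Jacob--Bansal Test (Test 2) \cite{jacobbansal2008}:} With a penalty $\lambda>0$,
\[
Z(w)=-L(w)-\log\mu_0(w)-\lambda|w|.
\]

\textbf{Empirical Test (Test 3) \cite{malikbansal2022,gsb2025}:} With an estimate $\hat\mu_0$ computed from $x_1^{n_0}$,
\[
Z(w)=-L(w)-\log\hat\mu_0(w)-\lambda|w|.\tag{8}
\]
In \cite{gsb2025} the penalty on $X_k^n$ is printed as $n\lambda$. The analysis there treats $M$ as the first alarm among one-sided tests restarted at each $k$, which means $(n-k+1)\lambda$, as in (8).

Theorem 6 of \cite{gsb2025} asserts that, for arbitrarily small $\vartheta>0$, the parameters of Test 3 can be chosen so that $E_0(M)\ge(1+\gamma)/2$ and
\[
\Eb(M\mid x_1^{n_0})\sim(1+\vartheta)\inf_{S\in S_\gamma}\Eb(S)\quad\mu_0\text{-a.s.}\tag{9}
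\]
Here $\gamma\to\infty$, and $n_0\to\infty$ with $\gamma$ along a sequence $x_1,x_2,\dots$ drawn from $\mu_0$.

\section{Modified CUSUM Test With Vanishing Penalty}
From now on $n_0=n_0(\gamma)$ tends to infinity at an arbitrary rate, and $o(1)$ refers to $\gamma\to\infty$.

\subsection{Estimating Pre-change Distribution}
Let $N(b)$ and $N(ba)$ count occurrences in $x_1^{n_0}$. The estimate of \cite{gsb2025} is
\[
\hat\mu_0(b)=\frac{N(b)}{n_0},\qquad
\hat\mu_0(a\mid b)=\frac{N(ba)/(n_0-1)}{N(b)/n_0},
\]
with $0/0=0$, and $\hat\mu_0(w)=\hat\mu_0(w_1)\prod_{i\ge2}\hat\mu_0(w_i\mid w_{i-1})$. Put $\delta=n_0^{-1/4}$. Call the training sequence \emph{good} if every word $w$ satisfies
\[
2^{-1-\delta|w|}\mu_0(w)\le\hat\mu_0(w)\le2^{1+\delta|w|}\mu_0(w).\tag{10}
\]

\textbf{Lemma 1:} With $\mu_0$-probability one, $x_1^{n_0}$ is good for all large $n_0$.

\textit{Proof:} Forbidden pairs do not occur in training, so (10) holds when $\mu_0(w)=0$. For an allowed pair $ba$, the difference $N(ba)-\mu_0(a\mid b)N(b)$ is within $1$ of
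\[
W=\sum_{i<n_0}\mathbf 1\{x_i=b\}\big(\mathbf 1\{x_{i+1}=a\}-\mu_0(a\mid b)\big).
\]
This is a sum of martingale differences bounded by $1$, so Azuma's inequality \cite{azuma1967} gives $\mu_0(|W|\ge t)\le2e^{-t^2/(2n_0)}$. For $t=n_0^{2/3}$ the bound is summable in $n_0$, so $W=O(n_0^{2/3})$ a.s. Also $\hat\mu_0(b)\to\mu_0(b)>0$ a.s. Hence $\hat\mu_0(a\mid b)/\mu_0(a\mid b)=1+O(n_0^{-1/3})$. Eventually all these ratios lie in $[2^{-\delta},2^\delta]$ and all ratios $\hat\mu_0(b)/\mu_0(b)$ lie in $[1/2,2]$. Multiplying along $w$ gives (10).\done

\subsection{Test}
Fix $\vartheta\ge0$, put $\Gamma=\gamma^{1+\vartheta}$, and run Test 3 with
\[
\lambda=\delta+\frac1{\log\gamma},\qquad\eta=\Gamma(\log\gamma)^2.\tag{11}
\]
Call $w$ an \emph{alarm word} if $Z(w)\ge\log\eta$, that is, if
\[
\eta\,\hat\mu_0(w)\le2^{-L(w)-\lambda|w|}.\tag{12}
\]
This includes every word with $\hat\mu_0(w)=0$. The test stops as soon as the monitored samples contain an alarm word.

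\subsection{Behaviour Under Pre-change Distribution}
\textbf{Lemma 2:} Fix $\hat\mu_0$ satisfying (10), and let $X_1,X_2,\dots$ have law $\mu_0$. Then
\[
\mu_0(M\le2\Gamma)\le6/\log\gamma.\tag{13}
\]

\textit{Proof:} By (10)--(12), an alarm word has
\[
\mu_0(w)\le\frac2\eta\,2^{-L(w)}\,2^{-|w|/\log\gamma}.
\]
By (2), the probability that some alarm word begins at a given position is therefore at most
\[
\frac2\eta\sum_{\ell\ge1}2^{-\ell/\log\gamma}\le\frac{2\log\gamma}{\eta\ln2}\le\frac{3}{\Gamma\log\gamma}.
\]
Sum this over the first $\lfloor2\Gamma\rfloor$ positions.\done

\subsection{Behaviour Under Post-change Distribution}
\textbf{Lemma 3:} Uniformly over good training sequences and over $m$,
\[
d_m(M)\le(1+o(1))\frac{\log\Gamma}{D}\quad(m\ge1),\tag{14}
\]
\[
d_m(M)\le(\rho+o(1))\frac{\log\Gamma}{D}\quad(m\ge2).\tag{15}
\]

\textit{Proof:} Fix $\epsilon\in(0,D)$ and let $\ell=\lceil(\log\eta)/(D-\epsilon)\rceil$. By (10) and $\delta\le\lambda$,
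\[
\frac{Z(X_1^\ell)}{\ell}\ge\frac{-L(X_1^\ell)-\log\mu_0(X_1^\ell)-1}{\ell}-2\lambda.
\]
The right side does not involve the training sequence. It tends to $D$ in $\mu_1$-probability, by (1), (3) and $\lambda\to0$. So the $\mu_1$-probability that $X_1^\ell$ is not an alarm word is at most some $u=o(1)$.

Fix any history before the change, and cut $X_m,X_{m+1},\dots$ into blocks of length $\ell$. Let $T$ count these samples up to the end of the first block that is an alarm word. By (4), each block fails with probability at most $u/p$ given the earlier ones. By (5), $T$ has mean at most $\ell/(1-u/p)=(1+o(1))\ell$. The delay is at most $T$.

If $m\ge2$, then with probability at least $1-\rho$ the pair $X_{m-1}X_m$ is forbidden. By (10) it is then an alarm word, and the delay is at most $1\le T-(\ell-1)$. The mean delay is thus at most
\[
(1+o(1))\ell-(1-\rho)(\ell-1)=(\rho+o(1))\ell.
\]
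Since $\log\eta\sim\log\Gamma$ and $\epsilon$ is arbitrary, both bounds follow.\done

\section{Performance Bounds}
A rule that reacts quickly to $\mu_1$ must also stop when $\mu_0$ happens to imitate $\mu_1$ for one block. This limits its run length.

\textbf{Lemma 4:} Let the pre-change chain have any initial law. Every stopping time with $E_0(S)\ge\gamma/2$ satisfies
\[
\Et(S)\ge(\rho-o(1))\frac{\log\gamma}{D},\tag{16}
\]
where the $o(1)$ depends on neither $S$ nor the initial law.

\textit{Proof:} Fix $\epsilon\in(0,\rho/2)$, let $\ell=\lfloor(\log\gamma)/(D+2\epsilon)\rfloor$, and suppose that $\Et(S)\le(\rho-2\epsilon)\ell$. Let $b$ attain the maximum in (6). For a history $h$ of positive probability ending in $b$, let $A_h$ be the set of words $w$ of length $\ell$ such that
\begin{enumerate}
\item[(i)] $\mu_0(w_1\mid b)>0$;
\item[(ii)] $S$ has stopped by the end of $hw$;
\item[(iii)] $\mu_0(w)\ge2^{-\ell(D+\epsilon)}\mu_1(w)$.
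\end{enumerate}
Under $\mu_1$, (i) has probability $\rho$. Markov's inequality, for a change just after $h$, shows that (ii) fails with probability at most $\rho-2\epsilon$. By (1), (iii) fails with probability at most $\epsilon$ once $\gamma$ is large. Hence $\mu_1(A_h)\ge\epsilon$. For $w\in A_h$, (i) gives $\mu_0(w\mid b)=\mu_0(w)\mu_0(w_1\mid b)/\mu_0(w_1)\ge p\,\mu_0(w)$. With (iii), we get
\[
\mu_0(A_h\mid b)\ge p\,\epsilon\,2^{-\ell(D+\epsilon)}=:q.\tag{17}
\]

Now let there be no change. A trial consists of reading samples up to the next $b$, calling the whole history so far $h$, and reading $\ell$ more samples. It succeeds if these form a word of $A_h$, in which case $S$ has stopped. The mean wait for $b$ is at most a constant $C$, as the chain is finite and irreducible. By (5) and (17),
\[
E_0(S)\le\frac{C+\ell}{q}=O\big(\gamma^{(D+\epsilon)/(D+2\epsilon)}\log\gamma\big).\tag{18}
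\]
For large $\gamma$ this contradicts $E_0(S)\ge\gamma/2$. Thus $\Et(S)>(\rho-2\epsilon)\ell$, and $\epsilon$ is arbitrary.\done

\textbf{Theorem 1:} Let the sources and the code be as in Section II, let $\vartheta\ge0$, and let $M$ be Test 3 with the parameters (11). For all large $\gamma$, the mean time to a false alarm is at least $\gamma$, both on average over the training sequence and given any good one. Moreover, $\mu_0$-a.s.,
\[
\begin{aligned}
\Et(M\mid x_1^{n_0})&\sim(1+\vartheta)\inf_{S\in S_\gamma}\Et(S)\\
&\sim(1+\vartheta)\frac{\rho\log\gamma}{D}.
\end{aligned}\tag{19}
\]
If $\rho=1$, the same holds with $\Eb$ in place of $\Et$, which is (9).

\textit{Proof:} Consider the event $M\le2\Gamma$. For a fixed good estimate and stationary samples, its probability is at most $6/\log\gamma$ by Lemma 2. If the samples continue a good training sequence, it is at most $6/(p\log\gamma)$ by (4). Averaging over training adds at most the probability of a sequence that is not good, which is $o(1)$ by Lemma 1. All three probabilities are eventually below $1/2$, so in each case $M$ has mean at least $\Gamma\ge\gamma$.

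By Lemma 1, the training sequence is a.s.\ eventually good. Lemma 4 with $\Gamma$ in place of $\gamma$, together with (15), then gives
\[
\Et(M\mid x_1^{n_0})\sim\frac{\rho\log\Gamma}{D}=(1+\vartheta)\frac{\rho\log\gamma}{D}.
\]
The test with $\vartheta=0$ and a fixed good estimate belongs to $S_\gamma$. So the same two bounds give $\inf_{S_\gamma}\Et(S)\sim\rho(\log\gamma)/D$, proving (19). If $\rho=1$, repeat this paragraph using (14) and $\Eb\ge\Et$.\done

For $\gamma$ in the remaining bounded range, the false alarm constraint is met by using the test designed for a larger $\gamma$.

\subsection{Change at the First Sample}
The proof of Theorem 1 is complete. This subsection shows why $m=1$ has to be set apart when $\rho<1$.

\textbf{Theorem 2:} Under the assumptions of Section II,
\[
\inf_{S\in S_\gamma}\Eb(S)\sim\frac{\rho\log\gamma}{D}.\tag{20}
\]
On the other hand, for any $\lambda$, $\eta$ and training sequence with $E_0(M\mid x_1^{n_0})\ge\gamma/2$, Test 3 has
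\[
d_1(M)\ge(1-o(1))\frac{\log\gamma}{D}.\tag{21}
\]

\textit{Proof:} Lemma 4 gives the lower bound in (20). For the upper bound, take $M$ as in Theorem 1, with $\vartheta=0$ and a fixed good estimate. Let $k=\lceil\sqrt{\log\gamma}\rceil$ and $B=\{\mu_1(X_1^k)\ge4\mu_0(X_1^k)\}$. Put $S=\min(M,k)$ on $B$ and $S=M$ otherwise. Since $\mu_0(B)\le1/4$, (13) shows that $S\in S_\gamma$ for large $\gamma$. Clearly $\Et(S)\le\Et(M)$. By (1), $\mu_1(B)\to1$. Starting the blocks of Lemma 3 after time $k$ gives
\[
d_1(S)\le k+\mu_1(B^c)\,O(\log\gamma)=o(\log\gamma),
\]
and (20) follows from (15).

For (21), take $\epsilon$ and $\ell$ as in Lemma 4 and suppose that $d_1(M)\le(1-2\epsilon)\ell$. Let $A$ be the set of words of length $\ell$ that contain an alarm word and satisfy (iii). As before, $\mu_1(A)\ge\epsilon$, so $\mu_0(A)\ge q$. By stationarity, $\mu_0(A\mid b)\ge q$ for some $b$. A word of $A$ stops $M$ wherever it occurs. The trials of Lemma 4 with this $b$ therefore give the bound (18) for $E_0(M\mid x_1^{n_0})$, a contradiction.\done

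Thus, if $\rho<1$ and $1+\vartheta<1/\rho$, relation (9) fails for every choice of parameters that meets the false alarm constraint for the observed training sequence. (A constraint on the average alone could be met vacuously, by switching the test off for one rare training sequence.)

This case occurs under the hypotheses of \cite{gsb2025}. Let both sources be walks on $\mathbb Z/3\mathbb Z$ with steps $\pm1$, where $+1$ has probability $1/2$ under $\mu_0$ and $2/3$ under $\mu_1$. The log-likelihood ratio is a sum of bounded i.i.d.\ terms under either source, so the quick convergence and mixing conditions hold. Yet $\rho=2/3$. By (20), the optimal delay $(\log\gamma)/D$ quoted in \cite[Thm.~4]{gsb2025} then lacks the factor $\rho$.

The remedy is to count the last training symbol as $X_1$. This symbol is known to precede the change, so every possible change point now has $m\ge2$. The proof of Theorem 1 applies unchanged, since (4) allows the event to depend on the present symbol and Lemma 4 allows any initial law. By (19) and (20), this test satisfies (9), over all possible change points, for every $\rho$ and every $\vartheta\ge0$.

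\section{Conclusion and Future Work}
A union bound and two uses of repeated trials prove the theorem of \cite{gsb2025}, including $\vartheta=0$. The test is unchanged when $\rho=1$, and starts one symbol earlier when $\rho<1$.

The same proofs cover sources of any finite order $r$. Let $b$ range over the words of length $r$ with $\mu_0(b)>0$, and use the empirical estimate of order $r$, with empirical frequencies for words of length at most $r$. In (6), in (i) and in the definition of $p$, replace the next symbol by the next $r$ symbols. Then $m\ge2$ becomes $m>r$, the saving $\ell-1$ in Lemma 3 becomes $\ell-r$, and the remedy above reuses $r$ training symbols.

We have considered only the leading term of the delay. A natural next question is how the training length and the redundancy of the code enter the second-order term.

\end{document}
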